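# Descent methods for a planar obstacle and its wavenumber: generic spurious critical points and a locally convergent Kohn–Vogelius functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study descent methods that recover a smooth star-shaped penetrable obstacle and its constant wavenumber for the absorbing Helmholtz equation in the plane. Suppose that the data are exact and that the illuminations include a generic pair. For a Baire-generic obstacle and wavenumber, we prove that the Kohn–Vogelius functional, its mean–variance version and the least squares functional have spurious saddle points converging to the solution in $C^\infty$. Thus no neighborhood of the solution is a basin of attraction, and the tangential cone condition fails. We then add one real auxiliary function to the unknowns. For every such obstacle and a single illumination in an open dense set, gradient descent and the periodically restarted Nesterov scheme, with small steps in $H^s$, $s\ge6$, converge locally to both the shape and the wavenumber. The rate is logarithmic, and the method is stable under noise.

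## 1 Introduction

### 1.1 Motivations

A penetrable obstacle is commonly reconstructed by applying a descent method to a misfit functional. Bonnafont, Caubet, Grima and Tridon [3] recover in this way both the shape and the wavenumber. They apply a restarted Nesterov scheme to a Kohn–Vogelius functional, or to a combination of its mean and variance, and they note that the convex convergence theory does not apply. The basic question is the following: *if the data are exact and the initial guess is close enough to the solution, does the descent converge?* It is natural to ask it locally, since one wave need not determine a homogeneous obstacle globally [18].

The classical analysis of the Landweber iteration assumes the tangential cone condition [9]. The analysis of the Gauss–Newton method in [10] also rests on a nonlinearity condition, and verifying such conditions for obstacle problems is a long-standing difficulty. Kindermann [12] weakens the cone condition, and identifies the limit when the solution is the only nearby critical point. General results in shape optimization [6] show that the derivative tends to zero along the iterates. Second-order sufficient conditions are unavailable, since shape Hessians of such functionals are compact at the solution [1]. Convergence is known for a specially designed Newton-type method [16], and for coefficient problems in which the unknown is enlarged to obtain range invariance [11].

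We show that the answer to the question is negative for a generic solution, at any fixed frequency. The mechanism is that a small, rapid oscillation of the true boundary acts on the data like a dipole layer. With two generic illuminations, no displacement of a suitable nearby smooth boundary imitates this layer to first order. The residual then becomes orthogonal to the range of the linearization. To our knowledge, the accumulation of critical points at the solution has not been proved before for an inverse obstacle problem.

The mechanism also suggests a remedy, which is to let the displacement take complex values to first order. We prove that the resulting method converges locally, without any cone or source condition.

Enlarging the unknown is in the spirit of [11]. Our certificates are analogous to the nondegenerate dual certificates of [7], and oscillating perturbations are classical in instability proofs [14]. We also use the passage from linear to nonlinear instability as in [8], and a summation of Łojasiewicz type.

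Section 2 states the results and Section 3 contains the proofs.

### 1.2 Notations and setting of the inverse problem

**Notations.** Let $\mathcal D\subset\mathbb R^2\simeq\mathbb C$ be a bounded Lipschitz domain containing $0$. Measurements are taken on a relatively open set $\Gamma_{\rm m}\subset\partial\mathcal D$ containing a smooth arc, and $\Gamma_{\rm c}$ is the rest of the boundary. The known exterior wavenumber $k_2$ and the unknown interior wavenumber $k_1\ne k_2$ have positive real and imaginary parts. We represent $k_1$ by the contrast $c=k_1^2-k_2^2$.

The obstacle is $\mathcal O=\{re^{i\theta}:0\le r<R(\theta)\}\Subset\mathcal D$, where $R>0$ is a function on $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal X$ be the set of pairs $x=(R,c)$ with $R$ smooth, endowed with the topology of $C^\infty\times\mathbb C$. It is a separable Baire space. A set is *residual* if it contains a countable intersection of open dense sets. We put
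$$q_x=k_2^2+c\chi_{\mathcal O},\qquad T_Rf(\theta)=R(\theta)f(R(\theta)e^{i\theta}),$$
and $X_2=L^2(\mathbb T;\mathbb R)\times\mathbb C$, $X_\infty=C(\mathbb T;\mathbb R)\times\mathbb C$, with norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

**Setting of the inverse problem.** For an illumination $h\in H^{-1/2}(\partial\mathcal D)$, let $u_x\in H^1(\mathcal D)$ solve
$$\Delta u+q_xu=0\ \text{ in }\mathcal D,\qquad \partial_{\rm n}u-ik_2u=h\ \text{ on }\partial\mathcal D .$$
The associated bilinear form is
$$a_x(u,v)=\int_{\mathcal D}(\nabla u\cdot\nabla v-q_xuv)-ik_2\int_{\partial\mathcal D}uv.$$
Since $\operatorname{Im}q_x>0$, we have $|a_x(u,\bar u)|\gtrsim\|u\|_{H^1}^2$. Hence all the boundary value problems below are well posed, locally uniformly in $x$. We wish to recover $x^\dagger$ from a measurement $g$ of $F(x^\dagger)$, where $F(x)=u_x|_{\Gamma_{\rm m}}$.

Let $w_x[d]$ solve the same equation, with trace $d$ on $\Gamma_{\rm m}$ and the homogeneous Robin condition on $\Gamma_{\rm c}$. For $d=F(x)-g$, this is the difference $u_{\rm R}-u_{\rm D}$ of [3], and the Kohn–Vogelius functional is
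$$\mathcal K(x;h,g)=\frac12\int_{\mathcal D}|\nabla w_x[d]|^2=\frac12\langle Q_xd,d\rangle .\tag{1.1}$$
Here $Y=H^{1/2}(\Gamma_{\rm m})$ has Hermitian product $(\cdot,\cdot)$, real product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The operator $Q_x$ is bounded and coercive, locally uniformly in $x$. Indeed, the equation bounds a local average of $w_x[d]$ by its gradient, and Poincaré's inequality applies.

The choice $Y=L^2(\Gamma_{\rm m})$, $Q_x=I$ gives the least squares functional. All our statements hold for both choices.

## 2 Main results

### 2.1 Spurious critical points

As in [3], let the illumination have a truncated Karhunen–Loève expansion $h=h_0+\sum_{j=1}^Nh_jY_j$, with $N\ge1$. The real random variables $Y_j$ are centered and orthonormal, with finite fourth moments. We take *exact* data: $g=g_0+\sum g_jY_j$, where $g_j$ is the trace produced by $h_j$ and $x^\dagger$. For $\alpha\in[0,1)$, set
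$$\mathcal J=(1-\alpha)\,\mathbb E(\mathcal K)+\alpha\,\mathbb V(\mathcal K).$$
For $\alpha=0$, this is the sum of the deterministic functionals of $h_0,\dots,h_N$. In all cases $\mathcal J(x^\dagger)=0$.

**Theorem 2.1.** *There is a residual set $\mathcal H\subset H^{-1/2}(\partial\mathcal D)^2$ with the following property. Let $(h_0,h_1)\in\mathcal H$, let $h_2,\dots,h_N$ be arbitrary, and let $\alpha\in[0,1)$. Then, for every $x^\dagger$ in a residual subset of $\mathcal X$:*

1. *There are saddle points $x^{(n)}\in\mathcal X$ of $\mathcal J$ with $\mathcal J(x^{(n)})>0$ and $x^{(n)}\to x^\dagger$ in $C^\infty\times\mathbb C$.*
2. *Consider the descent $x_{n+1}=x_n-\tau\nabla\mathcal J(x_n)$, with the gradient taken in $X_2$ and $0<\tau\le\tau_0(x^\dagger)$. For every $L>0$, every neighborhood of $x^\dagger$ in $\mathcal X$ contains a nonempty open set of initial guesses for which some iterate has perimeter larger than $L$.*

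**Remark 2.2.** The points $x^{(n)}$ are fixed points of the gradient and Nesterov schemes, for every metric and every step. In the least squares case with $\alpha=0$, they also violate the weak tangential cone condition
$$\langle F'(x)(x-x^\dagger),F(x)-F(x^\dagger)\rangle\ge c_0|F(x)-F(x^\dagger)|^2$$
for every $c_0>0$, where $F$ collects the $N+1$ traces.

We do not claim that spurious local minima exist, or that a generic initial guess fails. A prescribed family of illuminations, such as plane waves, is covered after an arbitrarily small perturbation of two of its members.

### 2.2 A locally convergent functional

We now use a single illumination. Let $A_x$ be the complex-linear extension of the derivative of $F$ with respect to $R$. Suppose that $u_x\neq0$ on $\partial\mathcal O$. Let $\zeta\in H^1_0(\mathcal O)$ solve $\Delta\zeta+k_1^2\zeta=u_x$, and define on $\mathbb T$
$$\Theta_x=\frac{\sqrt{R^2+R'^2}}{cR}\;\frac{\partial_{\rm n}\zeta}{u_x}(Re^{i\theta}).$$
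We shall see that
$$F'(x)(\eta,\gamma)=A_x(\eta+\gamma\Theta_x).\tag{2.1}$$
Our assumption on the illumination is
$$u_{x^\dagger}\ne0\text{ on }\partial\mathcal O^\dagger,\qquad \operatorname{Re}\Theta_{x^\dagger}\text{ and }\operatorname{Im}\Theta_{x^\dagger}\text{ are linearly independent.}\tag{H}$$
The second condition says that no change of shape cancels a change of wavenumber to first order.

Given an initial guess $x_0$, we work with $z=(R,c,\lambda)=(x,\lambda)$ in the real Hilbert space
$$Z=H^s(\mathbb T;\mathbb R)\times\mathbb C\times\Big\{\lambda\in H^s(\mathbb T;\mathbb R):\int_{\mathbb T}\lambda\,\Theta_{x_0}=0\Big\}.$$
We put $z^\dagger=(x^\dagger,0)$ and
$$\mathbb K(z)=\mathcal K(x;h,g-iA_x\lambda).$$
Thus $\mathbb K(x,0)$ is the original functional. Starting from $z_0=(x_0,0)$, with gradients in $Z$, we consider any scheme of the form
$$z_{n+1}=z_n-\sum_i\tau_{n,i}\nabla\mathbb K(z_{n,i}),\qquad \|z_{n,i}-z_n\|_Z\le2\tau_+\|\nabla\mathbb K(z_n)\|_Z,\tag{2.2}$$
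where $\tau_{n,i}\ge0$ and $0<\tau_-\le\tau_n:=\sum_i\tau_{n,i}\le\tau_+$.

This includes gradient descent. It also includes Nesterov's scheme restarted after a bounded number of sufficiently small steps, with $z_n$ the iterates at the restarts. Indeed, its increments are nonnegative combinations of the previous descent directions.

**Theorem 2.3.** *Let $x^\dagger\in\mathcal X$. Condition* (H) *holds for an open dense set of illuminations. Assume* (H), *and let $s\ge6$ and $0<a<s-\frac12$. There are $\varepsilon_0,\tau_+,\kappa,C>0$ such that the following holds.*

*Let $\varepsilon=\|x_0-x^\dagger\|_{H^s\times\mathbb C}\le\varepsilon_0$ and $|g-F(x^\dagger)|\le\delta$. Stop* (2.2) *at the first index $n_*\le\infty$ with $\mathbb K(z_{n_*})\le2\kappa\delta^2$. Then the iterates satisfy $\|z_n-z^\dagger\|_Z\le C\varepsilon$, and*
$$\|z_n-z^\dagger\|_\infty\le \frac{C\varepsilon}{\log^a(2+n\tau_-)}\qquad(n<n_*).$$
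*If $\delta=0$ and $n_*<\infty$, then $z_{n_*}=z^\dagger$. If $\delta>0$, then*
$$n_*\le \frac{C\varepsilon^2}{\tau_-\delta^2},\qquad \|z_{n_*}-z^\dagger\|_\infty\le\frac{C\varepsilon}{\log^a(2+\varepsilon/\delta)} .$$

An error in $h$ changes $F(x^\dagger)$ by a proportional amount, so it can be included in $\delta$.

## 3 Proofs

### 3.1 Reminder on elliptic equations

We write $\mathcal O^\delta=\{r<R(\theta)+\delta\}$. We use four classical facts.

**(E1)** Let $k\ge1$ and $0<\sigma<1$. On a $C^{k,\sigma}$ curve, the single layer potential of a $C^{k-1,\sigma}$ density is $C^{k,\sigma}$ up to the curve from each side [5]. Consider a system $\Delta f=Sf$ near $\partial\mathcal O\in C^{k,\sigma}$, with a matrix $S$ that is constant on each side. Differentiating the volume potential shows by induction that $f$ is $C^{k+1,\sigma}$ from each side, with uniform bounds. If $\partial\mathcal O$ is analytic, solutions of $\Delta u+q_xu=0$ are analytic up to it from each side, as are solutions in $\mathcal O$ with analytic Dirichlet data [4].

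**(E2)** For smooth $\mathcal O$, let $\mathcal P$ be the Poisson operator of $\Delta+k_1^2$ in $\mathcal O$. The symmetric operator $\Lambda=\partial_{\rm n}\mathcal P$ equals $\mathsf H\partial_{\rm tan}$ up to a pseudodifferential operator of order $-1$, where $\mathsf H$ is the Hilbert transform. The operator $\mathcal R$ defined by $\int_{\partial\mathcal O}f\,\mathcal Rf'=\int_{\mathcal O}\mathcal Pf\,\mathcal Pf'$ is elliptic of order $-1$ (see [17] for this calculus).

**(E3)** Put $t=r-R(\theta)$ and $\phi=e^{\pm\kappa_0t}$, with $\kappa_0$ large. For $f\in H^2$ supported in a fixed collar $|t|<t_0$ and for large $\tau$, the Carleman estimate [13] gives
$$\tau^{3/2}\|e^{\tau\phi}f\|_{L^2}\le C\|e^{\tau\phi}(\Delta+q_x)f\|_{L^2}.$$
The constants are locally uniform for $x\in C^4\times\mathbb C$.

**(E4)** Consider a solution of $\Delta v+k_2^2v=0$ in $\mathcal D\setminus\overline{\mathcal O}$ with $H^1$ norm at most $1$. If its Cauchy data on a smooth boundary arc have size $\epsilon\le1$ in $H^{1/2}\times H^{-1/2}$, then on each compact subset it is $O(\epsilon^{\kappa_1})$, for some $\kappa_1>0$. This is the interior stability theorem of [2], applied to the harmonic function $v(y)e^{k_2y_3}$.

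For $p\in Y$, define the adjoint state $\rho_x[p]$ by $a_x(\rho_x[p],v)=(v|_{\Gamma_{\rm m}},p)$ for all $v\in H^1(\mathcal D)$. It is the field of a particular illumination. Subtracting variational formulations gives
$$(F(x')-F(x),p)=\int(q_{x'}-q_x)\,u_{x'}\,\rho_x[p].\tag{3.1}$$
We denote by $G_x$ the Green operator of $-(\Delta+q_x)$.

**Lemma 3.1 (Runge approximation, after [15]).** *Let $x\in\mathcal X$ and let $\delta>0$ be small. Every $H^1$ solution of $\Delta v+q_xv=0$ in $\mathcal O^\delta$ is a limit of adjoint states in $C^{1,1/2}_{\rm loc}(\mathcal O^\delta)$. Every solution in $C^\infty(\overline{\mathcal O})$ is such a limit in $C^{1,1/2}(\overline{\mathcal O})$.*

*Proof.* If $f\in L^2(\mathcal O^\delta)$ annihilates all adjoint states, then $G_xf$ has zero Cauchy data on $\Gamma_{\rm m}$. It therefore vanishes outside $\mathcal O^\delta$, so $f$ annihilates all solutions in $\mathcal O^\delta$. Hahn–Banach and interior estimates give the first claim.

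For the second, extend $v$ smoothly. The function $v+G_x(\chi_{\mathcal O^\delta}(\Delta+q_x)v)$ is a solution in $\mathcal O^\delta$, and it tends to $v$ in $W^{2,4}(\mathcal O)$ as $\delta\to0$. ∎

### 3.2 Differentiation with respect to continuous shapes

Fix $x\in\mathcal X$ and a neighborhood $\mathcal N\Subset\mathcal D$ of $\overline{\mathcal O}$. Let $x'=(R',c')$ range over a small $X_\infty$-neighborhood of $x$. For a solution $v\in C^{1,1/2}(\overline{\mathcal N})$ of $\Delta v+q_xv=0$, set
$$\Psi_v(x')=\operatorname{Re}\int(q_{x'}-q_x)u_{x'}v .$$
By (3.1), this equals $\langle F(x')-F(x),p\rangle$ when $v=\rho_x[p]$.

**Lemma 3.2.** *The functionals $\Psi_v(x')$ and $\langle Q_{x'}d,d'\rangle$ have $X_2$-gradients of the form*
$$\Big(T_{R'}\operatorname{Re}\Phi,\ \overline{\tfrac1{c'}\textstyle\int_{\mathcal O'}\Phi}\Big),\tag{3.2}$$
*where $\Phi$ is a sum of products of solutions of systems as in* (E1). *Near $\partial\mathcal O$ and for every $\sigma<1$, $\Phi$ is bounded in $C^{1,\sigma}$ and is $\sigma$-Hölder in $x'$ with values in $C^1$.*

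*The gradient is a $C^1$ map from $X_\infty$ to $X_\infty$. Its derivative is*
$$(\eta,\gamma)\mapsto(\beta\eta,0)+K(\eta,\gamma),\qquad \beta=\partial_r(r\operatorname{Re}\Phi)|_{r=R'(\theta)},\tag{3.3}$$
*where $K:X_2\to X_\infty$ is compact. Both $\beta\in C(\mathbb T)$ and $K$ depend continuously on $x'$ in norm. For $v,d,d'$ in bounded sets these properties are uniform, and the operators $K$ at a given $x'$ are collectively compact.*

*Proof.* By $W^{2,p}$ estimates, the Green functions of the Robin and mixed problems differ from $-\frac1{2\pi}\log|y-y'|$ by uniformly Lipschitz functions on $\mathcal N\times\mathcal N$. These differences depend continuously on $x'$ in the uniform norm.

Put $v_{x'}=v+G_{x'}((q_{x'}-q_x)v)$. With the appropriate Green operator, each of the fields $f=u,v,w[d]$ satisfies
$$f_{x''}-f_{x'}=G_{x''}\big((q_{x''}-q_{x'})f_{x'}\big).\tag{3.4}$$
For $r$ bounded below, $|y-re^{i\theta}|\gtrsim\operatorname{dist}(\theta,\arg y)$. Hence $f$ is $C^1$ in $x'$ with values in $C(\overline{\mathcal N})$. Its derivative is $G_{x'}(f\dot q)$, where $\dot q$ is the measure
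$$\int\varphi\,\dot q=c'\int_{\mathbb T}\eta\,T_{R'}\varphi+\gamma\int_{\mathcal O'}\varphi .$$
By Cauchy–Schwarz in $\theta$, this derivative is bounded from $X_2$ to $C^{1/4}$. It is continuous in $x'$ as an operator from $X_2$ to $C(\overline{\mathcal N})$. The gradient of the kernel has integral $O(\delta|\log\delta|)$ on a radial layer of width $\delta$, which gives the Hölder dependence in $C^1$.

Differentiating $\Psi_v$ now gives (3.2) with $\Phi=c'u_{x'}v_{x'}$. For the Kohn–Vogelius operator $Q$, one obtains
$$\Phi=c'\big(w[d]\tilde\rho[d']+w[d']\tilde\rho[d]\big).$$
Here $\tilde\rho[d]$ vanishes on $\Gamma_{\rm m}$, and $a_{x'}(\tilde\rho,\varphi)=\int\nabla\varphi\cdot\nabla\overline{w[d]}$ for all $\varphi$ vanishing there. The difference $\tilde\rho-\bar w$ solves a mixed problem with sources $q_{x'}\bar w$ and $ik_2\bar w$, so $\tilde\rho$ has the same properties as $f$.

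Finally, differentiate (3.2). Moving the evaluation point gives $\beta$. The remaining terms give $K$, whose compactness follows from Ascoli's theorem. ∎

By the chain rule, these conclusions also hold for $\mathcal J$.

**Lemma 3.3.** *Let $x_n\to x\in\mathcal X$ in $X_\infty$. Let $\Phi_n$ be as above, with factors bounded in $C^{1,1/2}$ near $\partial\mathcal O$. If $\operatorname{Re}\Phi_n=0$ and $\partial_r\operatorname{Re}\Phi_n\ge c_0>0$ on $\partial\mathcal O_n$, then $R_n$ is smooth for large $n$, and $R_n\to R$ in $C^\infty$.*

*Proof.* The implicit function theorem gives $R_n'=-\partial_\theta\operatorname{Re}\Phi_n/\partial_r\operatorname{Re}\Phi_n$, so $R_n$ is bounded in $C^{1,1/2}$. If it is bounded in $C^{k,1/2}$, then (E1) and the same formula bound it in $C^{k+1,1/2}$. We conclude by interpolation. ∎

### 3.3 Proofs concerning the spurious critical points

In this subsection, $F$ collects the $N+1$ traces and $Y$ denotes the product space. The fields $u_j$ correspond to the $h_j$, and $\Psi_v$ is summed over $j$. Let $H_x[p]=\beta_x[p]+K_x[p]$ be the Hessian (3.3) of $\langle F,p\rangle$. We call $p$ a *certificate at $x$* if
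$$F'(x)^*p=0\quad\text{and}\quad\beta_x[p]>0\text{ on }\mathbb T.$$
We first show that points with a certificate are dense. We then construct critical points near each of them.

Let $\mathcal S_x$ be the real vector space of functions $\Phi=c(u_0v_0+u_1v_1)$ with $\operatorname{Re}\Phi=0$ on $\partial\mathcal O$, where $v_0,v_1\in C^\infty(\overline{\mathcal O})$ solve $\Delta v+k_1^2v=0$. If $u_0\ne0$ on $\partial\mathcal O$, this space is parametrized by smooth functions $\varphi$ (real) and $f$ (complex) through
$$v_1=\mathcal Pf,\qquad v_0=\mathcal P\Big(\frac{i\varphi/c-u_1f}{u_0}\Big).\tag{3.5}$$
Let $\mathcal U$ be the set of $x\in\mathcal X$ satisfying three conditions:

- $u_0\ne0$ on $\partial\mathcal O$;
- the map $\Phi\mapsto\int_{\mathcal O}\Phi$ sends $\mathcal S_x$ onto $\mathbb C$;
- some $\Phi\in\mathcal S_x$ has $\int_{\mathcal O}\Phi=0$ and $\partial_{\rm n}\operatorname{Re}\Phi>0$ on $\partial\mathcal O$.

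The second condition allows us to correct a small error in $\int\Phi$. Hence membership in $\mathcal U$ is an open condition on $(x,h_0,h_1)$, and $\varphi,f$ can be taken to be trigonometric polynomials.

Moreover, $F'(x)$ is injective on $X_2$ when $x\in\mathcal U$. Indeed, if $F'(x)(\eta,\gamma)=0$, then Lemma 3.1 gives
$$\int\eta\,T_R\operatorname{Re}\Phi+\operatorname{Re}\Big(\frac\gamma c\int_{\mathcal O}\Phi\Big)=0$$
for arbitrary solutions $v_0,v_1$. Taking $\Phi\in\mathcal S_x$ gives $\gamma=0$. Arbitrary Dirichlet data for $v_0$ then give $\eta=0$.

**Lemma 3.4.** *For each $x\in\mathcal X$, the set of pairs $(h_0,h_1)$ for which $x\in\mathcal U$ is open and dense.*

*Proof.* Only density remains. By Lemma 3.1 and compactness, there is a finite-dimensional space of illuminations on which $h\mapsto(u,\nabla u)(y)\in\mathbb C^3$ is onto for every $y\in\partial\mathcal O$. The set $\{\operatorname{Im}(\bar u\nabla u)=0\}\subset\mathbb C^3$ is a union of two submanifolds of real codimension two. Since $\partial\mathcal O$ is a curve, a small perturbation of $h_0$ ensures that
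$$u_0\ne0,\qquad \mathbf j:=\operatorname{Im}(\nabla u_0/u_0)\ne0\qquad\text{on }\partial\mathcal O.$$

Take $f=0$ in (3.5). The Hilbert transform commutes with smooth multipliers up to smoothing operators, so (E2) gives
$$\partial_{\rm n}\operatorname{Re}\Phi=-\mathbf j_{\rm n}\varphi-\operatorname{Im}\big(u_0\Lambda(\varphi/u_0)\big)=-\mathbf j_{\rm n}\varphi+\mathbf j_{\rm tan}\mathsf H\varphi+(\text{order }{-1}).$$
This operator is elliptic. Therefore the range of $\varphi\mapsto(\partial_{\rm n}\operatorname{Re}\Phi,\int\Phi)$ in $C^\infty(\partial\mathcal O;\mathbb R)\times\mathbb C$ is the common kernel of a finite-dimensional real space $\mathcal A$ of functionals
$$\ell(\Phi)=\operatorname{Re}\Big(\int_{\partial\mathcal O}\mu\,\partial_{\rm n}\Phi+\gamma\int_{\mathcal O}\Phi\Big),$$
with $\mu$ smooth and real. We identify $\ell$ with $(\mu,\gamma)$. The space $\mathcal A$ does not depend on $h_1$.

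Now take $\varphi=0$. Then
$$\ell(\Phi)=\operatorname{Re}\Big(c\int_{\partial\mathcal O}f\,B_\ell u_1\Big),\qquad B_\ell=\Lambda\mu+\mu\Lambda+\gamma\mathcal R+m_\ell,$$
where $m_\ell$ is a smooth multiplier. If $\ell\ne0$, then $B_\ell$ has a nonzero principal symbol of order $1$, $0$ or $-1$. It thus has infinite rank, also on the dense set of traces of fields.

Perturb $h_1$ so that the rank of $\mathcal A\ni\ell\mapsto B_\ell u_1$ is locally maximal. Suppose that $\ell\ne0$ lies in its kernel. Choose a field $\dot u$ such that $B_\ell\dot u$ lies outside its finite-dimensional range. The rank is then larger at $u_1+\epsilon\dot u$ for small $\epsilon\neq0$, a contradiction.

Thus no nonzero element of $\mathcal A$ annihilates $\mathcal S_x$. The map $\Phi\mapsto(\partial_{\rm n}\operatorname{Re}\Phi,\int\Phi)$ is therefore onto, and $x\in\mathcal U$. ∎

Define $\mathcal H$ as the intersection of these open dense sets over a countable dense set of $x$. From now on $(h_0,h_1)\in\mathcal H$, so that $\mathcal U$ is open and dense.

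**Lemma 3.5.** *The points of $\mathcal U$ that have a certificate are dense.*

*Proof.* Let $x\in\mathcal U$ have an analytic boundary. Choose $\Phi$ as in the definition of $\mathcal U$, with $\varphi,f$ trigonometric polynomials. By (E1) and the Cauchy–Kovalevskaya theorem, $v_0,v_1$ extend across $\partial\mathcal O$ as solutions of $\Delta v+q_xv=0$. Put $v_j=0$ for $j\ge2$. Then $\nabla\Psi_v(x)=0$, and the Hessian $H$ of $\Psi_v$ at $x$ has $\beta>0$.

Write $A=F'(x)$. The operator $H$ is a compact perturbation of a coercive operator, and $A$ is injective. By weak compactness, $H+\kappa A^*A$ is coercive on $X_2$ for large $\kappa$. By the Fredholm alternative, it is invertible on $X_\infty$. The implicit function theorem therefore applies at $(x,v)$ to
$$\nabla\Psi_{v'}(x')+\kappa F'(x')^*\big(F(x')-F(x)\big)=0 .$$
By Lemma 3.1, take $v'=\rho_x[p_n]\to v$ on a fixed neighborhood of $\overline{\mathcal O}$. We obtain $x_n\to x$ in $X_\infty$ with
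$$F'(x_n)^*p_n'=0,\qquad p_n'=p_n+\kappa(F(x_n)-F(x)).$$
The states $\rho_{x_n}[p_n']$ converge to $v$ in $C^{1,1/2}$ near $\overline{\mathcal O}$. Hence $p'_n$ is a certificate for large $n$, and Lemma 3.3 gives $x_n\to x$ in $\mathcal X$. ∎

Fix $x\in\mathcal U$ with a certificate, and write $A=F'(x)$. We equip $Y$ with the equivalent product $\langle Q_x\cdot,\cdot\rangle$, so that $Q_x=I$. A certificate $p_0$ still exists for this product.

**Lemma 3.6.** *There is a certificate $p$ at $x$ with the following property. For every $\epsilon>0$ and $k\ge1$, there are $x_t^\dagger\in\mathcal X$, tending to $x$ in $C^k\times\mathbb C$ as $t\downarrow0$, such that*
$$|F(x^\dagger_t)-F(x)-tp|<\epsilon t\qquad\text{for all small }t>0.$$

*Proof.* For a real measure $\mu$ on $\mathbb T$, define $B\mu\in Y$ by $\langle B\mu,p'\rangle=\int\beta_x[p']\,d\mu$. By (E1), the map $p'\mapsto\beta_x[p']$ is compact into $C(\mathbb T)$. Hence $B$ is weak-$*$ to norm continuous on bounded sets.

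Let $\Pi_0$ be the orthogonal projection onto $\ker A^*$. Let $\mu_*$ minimize $|\Pi_0B\mu|$ among probability measures, and put $p_*=\Pi_0B\mu_*$. Then $p_*\ne0$, since $\langle p_*,p_0\rangle=\int\beta_x[p_0]\,d\mu_*>0$. Minimality gives
$$\beta_x[p_*](\theta)=\langle\Pi_0B\delta_\theta,p_*\rangle\ge|p_*|^2>0 .$$
Approximating $\mu_*$, we find a smooth density $V>0$ such that $p=\Pi_0BV$ is a certificate.

Since $BV-p$ lies in the closure of the range of $A$, there is a smooth $\xi_0$ with $|A\xi_0+BV-p|<\epsilon/2$. Put
$$x_t^\dagger=x+t\xi_0+\sqrt t\,\xi_t,\qquad \xi_t=(2\sqrt V\cos\nu\theta,\,0),\qquad \nu=\lceil t^{-1/(4k)}\rceil .$$
Then $x_t^\dagger\to x$ in $C^k$. By (E1), $A^*$ is bounded into every $C^l$, so $|A\xi_t|=O(\nu^{-l})$ for all $l$.

Moreover, $\xi_t\rightharpoonup0$ in $X_2$. Collective compactness therefore gives
$$\tfrac12\langle H_x[p']\xi_t,\xi_t\rangle\to\int\beta_x[p']V$$
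uniformly for $|p'|\le1$. Taylor's formula yields $F(x_t^\dagger)=F(x)+t(A\xi_0+BV)+o(t)$. ∎

At a critical point $x_*$ of $\mathcal J$, let $\mathbf H$ be the Hessian and $b$ its multiplier in (3.3). We consider the property
$$\mathcal J(x_*)>0,\qquad b<0\text{ on }\mathbb T,\qquad \mathbf H\ge-(1+\epsilon')\|b\|_\infty\ \text{ on }X_2.\tag{3.6}$$

**Proposition 3.7.** *Let $p$ be a certificate at $x$. There are $\epsilon>0$ and a sequence of values $t\to0$ such that, for all data $g=(g_j)$ with $|g-F(x)-tp|\le\epsilon t$, the functional $\mathcal J$ has a saddle point $x_*\in\mathcal X$ satisfying* (3.6). *As $t\to0$, we have $x_*\to x$ in $\mathcal X$ and $\epsilon'\to0$, uniformly in $g$.*

*Proof.* We divide $\mathcal J$ by $1-\alpha$ and write $H=H_x[p]$.

*Step 1: a spectral gap.* Take an analytic closed curve surrounding $\overline{\mathcal O}$ and close to it. On this curve, the adjoint states with $|p'|\le1$ are uniformly analytic, and their traces determine them inside. Truncating the Fourier series of these traces approximates $A^*$ within $Ce^{-n/C}$ by operators of rank $O(n)$.

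Choose $\kappa$ so that $H_\kappa=H+\kappa A^*A$ is coercive. Let $\sigma_n$ be the singular values of $A$ when $X_2$ carries the product defined by $H_\kappa$. For $T\geq 1$, at most $CT$ of the $\sigma_n^2$ exceed $e^{-T}$. Thus, for a small fixed $c_1>0$, infinitely many intervals $(e^{-c_1(l+1)},e^{-c_1l})$ contain none of them. Their midpoints $t'$ satisfy
$$|\sigma_n^2-t'|\gtrsim\sigma_n^2+t'\qquad\text{for all }n.$$
Define $t$ by $t'=t/(1+\kappa t)$, and put
$$\mathcal T=A^*A-tH=(1+\kappa t)(A^*A-t'H_\kappa).$$

*Step 2: the linear estimate.* Introduce the weighted norms
$$[\xi]=\frac{|A\xi|}t+\frac{\|\xi\|_2}{t^{1/2}}+\frac{\|\xi\|_\infty}{t^{1/4}},\qquad [f,w]=\frac{|f|}t+\frac{\|w\|_2}{t^{3/2}}+\frac{\|w\|_\infty}{t^{5/4}} .$$
We claim that, for $f\in Y$ and $w\in X_\infty$,
$$\mathcal T\xi=A^*f+w\quad\Longrightarrow\quad[\xi]\le C[f,w].\tag{3.7}$$
The first two terms of $[\xi]$ are bounded by expanding in singular vectors and using the gap.

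It follows that $A^*(A\xi-f)=tH\xi+w$ has $X_2$ norm $O(t^{3/2}[f,w])$. By (E1), its $H^1$ norm is $O(t[f,w])$. Agmon's inequality then bounds its uniform norm by $Ct^{5/4}[f,w]$. Since $\beta_x[p]>0$ and $K_x[p]$ maps $X_2$ into $X_\infty$, the same equation shows that $\xi\in X_\infty$ and bounds the third term.

*Step 3: the fixed point.* Write $g=F(x)+t(p+e)$ with $|e|\le\epsilon$, and set $x'=x+\xi$ and $d=F(x')-g$. Then
$$Q_{x'}d=-tp+A\xi+f,\qquad f=\big(F(x')-F(x)-A\xi\big)-te+(Q_{x'}-I)d .$$
We have $\nabla\mathcal J(x')=F'(x')^*Q_{x'}d+W$, where $W$ comes from the derivative of $Q$ and from the variance. Consequently,
$$\nabla\mathcal J(x')=\mathcal T\xi+A^*f+w,$$
$$w=(F'(x')^*-A^*)(A\xi+f)-t\big(F'(x')^*p-H\xi\big)+W .$$

Let $\epsilon\le\varrho\le1$. Take $\xi_1,\xi_2$ in the ball $[\xi]\le\varrho$, and put $\Delta_\xi=[\xi_1-\xi_2]$. Lemma 3.2 gives, for $\iota\in\{2,\infty\}$,
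$$\|(F'(x+\xi_1)^*-F'(x+\xi_2)^*)p'\|_\iota\le C\|\xi_1-\xi_2\|_\iota\,|p'|.\tag{3.8}$$
Also, $Q$ is Lipschitz on $X_\infty$. It follows that $|d|\le Ct$ and
$$|d_1-d_2|\le Ct\Delta_\xi,\qquad |f_1-f_2|\le C(\varrho+t^{1/4})\,t\Delta_\xi,\qquad|A\xi+f|\le C\varrho t .$$

The variance is a quadratic form in the products $\langle Q_{x'}d^j,d^l\rangle$ of the components of $d$. Its gradient is thus $O(t^3)$ and its Hessian is $O(t^2)$. The other part of $W$ is quadratic in $d$. Hence $\|W\|_\infty\le Ct^2$ and $\|W_1-W_2\|_\infty\le Ct^2\Delta_\xi$.

Finally, $\xi\mapsto F'(x')^*p-H\xi$ vanishes at $0$. By continuity of the Hessian, its Lipschitz constant on the ball is $o(1)$ in both $X_2$ and $X_\infty$. Together with (3.8), these estimates give
$$[f_1-f_2,w_1-w_2]\le(C\varrho+o(1))\Delta_\xi,\qquad [f,w]\big|_{\xi=0}\le\epsilon+o(1).$$
Choose $\varrho$ small, then $\epsilon\ll\varrho$, then $t$ small. By (3.7), the map $\xi\mapsto-\mathcal T^{-1}(A^*f+w)$ is a contraction of the ball. Its fixed point gives a critical point $x_*$ with $\|x_*-x\|_\infty\le t^{1/4}$.

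*Step 4: properties of $x_*$.* At $x_*$ we have $Q_{x_*}d=-tp'$, with $|p'-p|\le C\varrho$. For small $\varrho$, this gives $d\ne0$ and $\beta_{x_*}[p']\ge c_0>0$. Thus $\mathcal J(x_*)>0$ and
$$b=-t\beta_{x_*}[p']+O(t^2)<0.$$
Lemma 3.3, applied to the function $\Phi$ of $-\mathcal J/t$, shows that $x_*\to x$ in $\mathcal X$.

Differentiating twice, and absorbing the mixed term by Young's inequality, gives
$$\langle\mathbf H\xi,\xi\rangle\ge\tfrac12|F'(x_*)\xi|^2-t\langle H_{x_*}[p']\xi,\xi\rangle-Ct^2\|\xi\|_2^2 .$$
By collective compactness and the injectivity of $A$, for every $\epsilon''>0$ and small $t$,
$$|\langle K_{x_*}[p']\xi,\xi\rangle|\le\epsilon''\|\xi\|_2^2+C_{\epsilon''}|F'(x_*)\xi|^2.$$
This proves (3.6) with $\epsilon'\to0$. The Hessian is negative on rapidly oscillating directions. It is positive on any fixed nonzero direction when $t$ is small. Hence $x_*$ is a saddle point. ∎

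**Proof of Theorem 2.1.** Fix a metric on $\mathcal X$. Let $\mathcal G_n$ be the interior of the set of $x^\dagger$ for which $\mathcal J$ has a saddle point at distance less than $1/n$ from $x^\dagger$, satisfying (3.6) with $\epsilon'=1/n$.

Let $x\in\mathcal U$ have a certificate. Take $p$ from Lemma 3.6 and $\epsilon$ from Proposition 3.7. Choose $k$ large, and then $t$ small in the sequence of that proposition. The strict inequality of Lemma 3.6 persists near $x_t^\dagger$. Hence $x_t^\dagger\in\mathcal G_n$, and it can be taken arbitrarily close to $x$. By Lemma 3.5, $\mathcal G_n$ is dense. The first assertion holds on the residual set $\bigcap_n\mathcal G_n$.

Let $x^\dagger$ belong to this set, and let $1/\tau_0$ bound the Hessians of $\mathcal J$ near $x^\dagger$. A given neighborhood of $x^\dagger$ contains a $C^k$ ball centered at $x^\dagger$. In this ball choose $x_*$ satisfying (3.6) with $\epsilon'=1/(12(k+1))$. Put
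$$m_+=1+(1+2\epsilon')\tau\|b\|_\infty,\qquad m_-=1+(1-\epsilon')\tau\|b\|_\infty\ge m_+^{1-3\epsilon'}.$$
Start at $x_0=x_*+(\nu^{-k-1}\cos\nu\theta,0)$ with $\nu$ large, and set $\xi_j=x_j-x_*$. As long as the iterates stay in a small fixed $X_\infty$ ball around $x_*$, (3.3) and (3.6) give
$$\|\xi_{j+1}\|_2\le m_+\|\xi_j\|_2,\qquad\|\xi_{j+1}\|_\infty\le m_+\|\xi_j\|_\infty+C\|\xi_j\|_2 .$$
Thus $\|\xi_j\|_\infty\le C(j+1)m_+^j\nu^{-k-1}$. Let $n$ be the largest integer with $m_+^n\le\nu^{k+1/2}$. The iterates stay in the ball up to step $n$, and $(m_+/m_-)^n\le\nu^{1/4}$.

Now differentiate the iteration in $\theta$, using (3.2), and put $\omega_j=\partial_\theta(R_j-R_*)$. On a fixed interval around a maximum point of $|b|$, Lemma 3.2 gives
$$|\omega_{j+1}|\ge m_-|\omega_j|-C\|\xi_j\|_\infty^\sigma,\qquad\sigma=\frac{k+1/2}{k+1}.$$
Summing, we obtain on this interval
$$|\omega_n|\ge m_-^n\,\nu^{-k}\big(|\sin\nu\theta|-C\nu^{-1/4}\log^2\nu\big).$$
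Since $m_-^n\gtrsim\nu^{k+1/4}$, the perimeter of the $n$th iterate is at least a constant times $\nu^{1/4}$. It exceeds $L$ for large $\nu$. This persists for nearby initial guesses, because the iteration is continuous in $X_\infty$ and the perimeter is lower semicontinuous. ∎

### 3.4 Proofs concerning the convergent functional

We return to one illumination. By (3.2),
$$\langle A_x\eta,p\rangle=\operatorname{Re}\int_{\mathbb T}\eta\psi,\qquad \psi=c\,T_R(u_x\rho_x[p]).$$
Green's formula gives $\int_{\mathcal O}u_x\rho=\int_{\partial\mathcal O}\rho\,\partial_{\rm n}\zeta$, which proves (2.1). It also shows that $\partial_{\rm n}\zeta=\mathcal Ru_x$.

**Genericity of (H).** Both conditions are open, and the first is dense by the proof of Lemma 3.4. Suppose that the second fails on an open set of illuminations where the first holds. Shrinking this set, we may assume that $\Theta(\theta_0)\neq0$ for some fixed $\theta_0$.

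The quotient $\Theta(\theta)/\Theta(\theta_0)$ is real and holomorphic in $h$, hence constant in $h$. By Lemma 3.1, there is then a function $m$ such that
$$f(\theta_0)\,\mathcal Rf(\theta)=m(\theta)f(\theta)\,\mathcal Rf(\theta_0)$$
for all smooth $f$. So $f(\theta)=0$ implies $\mathcal Rf(\theta)=0$ when $\theta\ne\theta_0$. This makes $\mathcal R$ a multiplication operator, contradicting (E2).

**Conventions.** We now assume (H), and $\|\cdot\|_{(l)}$ denotes the norm of $H^l(\mathbb T)$. Put $a_0=\frac{5s}4+\frac{15}8$. Since $s\ge6$, we may increase $a$ and assume that
$$3\le a<s-\tfrac12,\qquad\nu:=2a-a_0>1 .$$
Set $\mathbb F(z)=F(x)+iA_x\lambda$, so that $\mathbb K=\frac12\langle Q_xd,d\rangle$ with $d=\mathbb F(z)-g$. Pulling back to a fixed obstacle shows that $F$ and $Q$ are smooth on $C^1\times\mathbb C$. Hence $\mathbb F$ and $\mathbb K$ are smooth near $z^\dagger$.

By (H), the map $\gamma\mapsto\int\operatorname{Im}(\gamma\Theta_{x^\dagger})\Theta_{x_0}$ is invertible on $\mathbb C$ for $x_0=x^\dagger$, and so for nearby $x_0$. Therefore
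$$\Pi(\eta,\gamma,\lambda)=\eta+\gamma\Theta_{x^\dagger}+i\lambda$$
is an isomorphism from $Z$ onto $H^s(\mathbb T;\mathbb C)$. It is also bounded above and below for the uniform norms, uniformly in $x_0$. We have $\mathbb F'(z^\dagger)=A_{x^\dagger}\Pi$.

For $x,x'$ near $x^\dagger$ and $m=\|x'-x\|_\infty$, we claim that
$$\begin{aligned}|\langle(A_{x'}-A_x)\eta,p\rangle|&\le Cm\|\eta\|_\infty\|\rho_x[p]\|_{C^1(\overline{\mathcal O\cup\mathcal O'})},\\ |\langle F(x')-F(x)-F'(x)(x'-x),p\rangle|&\le Cm^2\|\rho_x[p]\|_{C^1(\overline{\mathcal O\cup\mathcal O'})}.\end{aligned}\tag{3.9}$$
Indeed, (3.4) bounds $\rho_{x'}[p]-\rho_x[p]$ by $Cm\sup_{\mathcal O\cup\mathcal O'}|\rho_x[p]|$, and the evaluation point moves by at most $m$. This gives the first line, and the same bound for the derivative in $c$. Integrating along the segment from $x$ to $x'$ gives the second.

The next lemma controls the right sides of (3.9) by the low frequencies of the shape gradient. Let $S_L$ be the Fourier projection onto frequencies at most $C_*L^{5/4}$, with $C_*$ a large constant. For $\eta$ in its range,
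$$L^{5/2}\|\eta\|_{(s)}\le CL^{a_0}\|\eta\|_{(1/2)},\qquad L^{5/2}\|\eta\|_\infty\le CL^3\|\eta\|_{(1/2)}.\tag{3.10}$$

**Lemma 3.8.** *Let $x$ be near $x^\dagger$ in $H^s\times\mathbb C$, let $L\ge L_0$ be large, and let $\rho=\rho_x[p]$. Then $E=\|\rho\|_{H^2(\mathcal O)}+\|\rho\|_{C^1(\mathcal O^{1/L})}$ satisfies*
$$E\le CL^{5/2}\|S_L\psi\|_{(-1/2)}+Ce^{-L}|p|,\qquad\|\psi-S_L\psi\|_{(-1/2)}\le CL^{-5/2}E .$$

*Proof.* Apply (E3), with the decreasing weight and with $\tau$ a large multiple of $L$, to $\chi\rho$. Here the cutoff $\chi$ rises on $-2/L<t<-1/L$ and falls on $t_0/2<t<3t_0/4$.

The weight varies by a bounded factor on $|t|\le2/L$. By Caccioppoli's inequality, the inner commutator is $O(L^2\|\rho\|_{L^2(\mathcal O)})$. Thus
$$\|\rho\|_{L^2(\mathcal O^{2/L})}\le CL^{1/2}\|\rho\|_{L^2(\mathcal O)}+Ce^{-2L}|p| .$$
Interior estimates at scale $1/L$ bound $E$ by $CL^2$ times the left side.

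By duality with the $H^2$ estimate for the Dirichlet problem, and because $u_x\ne0$ on $\partial\mathcal O$, we have $\|\rho\|_{L^2(\mathcal O)}\le C\|\psi\|_{(-1/2)}$. Hence
$$E\le CL^{5/2}\|\psi\|_{(-1/2)}+Ce^{-L}|p|.$$
The trace theorem gives $\|\psi\|_{(3/2)}\le CE$, and so $\|\psi-S_L\psi\|_{(-1/2)}\le CC_*^{-2}L^{-5/2}E$. This term is absorbed when $C_*$ is large. ∎

**Lemma 3.9.** *For complex $\eta\in H^s(\mathbb T)$ and $L\ge1$,*
$$\|\eta\|_\infty\le C\big(L^{-a}\|\eta\|_{(s)}+e^L|A_{x^\dagger}\eta|\big).$$

*Proof.* We may assume that $\|\eta\|_{(s)}=1$, that $L$ is large, and that $|A_{x^\dagger}\eta|\le e^{-L}$. Fix a noninteger $\sigma\in(a,s-\frac12)$.

The function $A_{x^\dagger}\eta$ is the trace of a single layer potential $v$, whose density is $\eta$ times a smooth nonvanishing factor. By (E1), $v$ is bounded in $C^{\sigma+1}$ on each side of $\partial\mathcal O^\dagger$. The homogeneous Robin condition, boundary regularity and interpolation show that its Cauchy data are $O(e^{-L/2})$ on a smooth subarc of $\Gamma_{\rm m}$. By (E4), $v$ and $\nabla v$ are exponentially small in $L$ on $t_0/2\le t\le3t_0/4$.

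Let $\varrho=L^{-\kappa'}$ with $0<\kappa'<1$. Apply (E3) with the increasing weight, a cutoff rising on $\varrho/2<t<\varrho$, and $\tau$ a small multiple of $L$. This gives
$$\|v\|_{L^2(2\varrho<t<t_0/2)}\le C\varrho^{-2}e^{-L\varrho/C}+Ce^{-L/C}.$$
Hence, on $3\varrho\le t\le t_0/4$, $v$ is uniformly smaller than every power of $1/L$. Lagrange extrapolation along rays from $t=3\varrho,4\varrho,\dots$ yields $|v|\le C\varrho^{\sigma+1}$ on $0\le t\le t_0/4$.

By interpolation, $v=O(\varrho^{\sigma-\epsilon})$ in $C^{1+\epsilon}$ there. The Schauder estimate for the Dirichlet problem gives the same bound inside $\mathcal O^\dagger$. The jump of the normal derivative now gives $\|\eta\|_\infty\le C\varrho^{\sigma-\epsilon}$. We choose $\epsilon$ and $\kappa'$ so that $\kappa'(\sigma-\epsilon)=a$. ∎

**Lemma 3.10.** *Let $\|z-z^\dagger\|_Z\le M$, with $M>0$ small, and let $L\ge1$. If $|\mathbb F(z)-\mathbb F(z^\dagger)|\le Me^{-2L}$, then $\|z-z^\dagger\|_\infty\le CML^{-a}$.*

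*Proof.* Put $m=\|z-z^\dagger\|_\infty$ and
$$\mathsf r=\mathbb F(z)-\mathbb F(z^\dagger)-A_{x^\dagger}\Pi(z-z^\dagger).$$
Suppose first that $L\ge L_0$ and $m\le1/(2L)$. By (3.9) and Lemma 3.8 at $x^\dagger$,
$$|\langle\mathsf r,p\rangle|\le Cm^2\big(L^{5/2}\|S_{2L}\psi\|_{(-1/2)}+e^{-2L}|p|\big)\qquad\text{for all }p.$$
By Hahn–Banach, $\mathsf r=A_{x^\dagger}\eta+\mathsf r_1$, where
$$\eta=S_{2L}\eta,\qquad \|\eta\|_{(1/2)}\le CL^{5/2}m^2,\qquad|\mathsf r_1|\le Ce^{-2L}m^2.$$
Apply Lemma 3.9 to $\Pi(z-z^\dagger)+\eta$ and use (3.10). We obtain
$$m\le CML^{-a}+C(L^{a_0-a}+L^3)m^2.$$
Thus $f(L)=L^am$ satisfies $f\le C_1(M+f^2)$ whenever $f\le\frac12$. The same holds at every $L'\in[L_0,L]$.

Choose $C_2>2C_1$, independent of $z$ and $M$, such that $f(L_0)<C_2M$. For small $M$, the inequality excludes the value $f=C_2M$. Continuity in $L'$ concludes the proof. ∎

The following inequality replaces the tangential cone condition.

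**Proposition 3.11.** *There are $\kappa,C_0,C$ such that the following holds for small $M>0$. If $\|z-z^\dagger\|_Z\le M$ and $\mathbb K(z)>\kappa\delta^2$, then $\ell=\log(C_0M^2/\mathbb K(z))\ge2$ and*
$$\langle\nabla\mathbb K(z),z-z^\dagger\rangle_Z\ge\mathbb K(z)-CM^2\ell^{-\nu}\|\nabla\mathbb K(z)\|_Z .\tag{3.11}$$
*In particular, $\mathbb K(z)\le2M\|\nabla\mathbb K(z)\|_Z$.*

*Proof.* For large $\kappa$, the quantities $|d|$, $\sqrt{\mathbb K}$ and $|\mathbb F(z)-\mathbb F(z^\dagger)|$ are comparable and are $O(M)$. Choose $C_0$ so that $\ell\ge\max(2,L_0)$. Lemma 3.10 gives
$$m:=\|z-z^\dagger\|_\infty\le CM\ell^{-a}.$$
In particular $\overline{\mathcal O^\dagger}\subset\mathcal O^{1/\ell}$. Put $p=Q_xd$, and let $E$ be as in Lemma 3.8 with $L=\ell$. For $\dot z\in Z$,
$$\langle\nabla\mathbb K,\dot z\rangle_Z=\langle\mathbb F'(z)\dot z,p\rangle+O(\mathbb K\|\dot z\|_Z).\tag{3.12}$$

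Choose $\eta=S_\ell\eta$ with $\|\eta\|_{(1/2)}=1$ and $\operatorname{Re}\int\eta\psi=\|S_\ell\psi\|_{(-1/2)}$. Let $\dot z=(\dot x,\dot\lambda)=\Pi^{-1}\eta$. Its contrast component $\gamma$ is $O(1)$, and
$$\mathbb F'(z)\dot z=A_x\big(\eta+\gamma(\Theta_x-\Theta_{x^\dagger})\big)+i(\partial_xA_x[\dot x])\lambda .$$
By Schauder estimates, $\|\Theta_x-\Theta_{x^\dagger}\|_{(1/2)}=o(1)$ as $M\to0$. From (3.9), (3.10) and (3.12), we deduce
$$\ell^{5/2}\|S_\ell\psi\|_{(-1/2)}\le C\ell^{a_0}(\|\nabla\mathbb K\|_Z+\mathbb K)+o(1)\ell^{5/2}\|\psi\|_{(-1/2)}+Cm\ell^3E .$$
Since $m\ell^3\le CM$, Lemma 3.8 allows us to absorb the last two terms:
$$E\le C\ell^{a_0}(\|\nabla\mathbb K\|_Z+\mathbb K)+Ce^{-\ell}|p| .\tag{3.13}$$

Now expand $\mathbb F(z^\dagger)$ at $z$. By (3.9) and (3.12),
$$\langle\nabla\mathbb K,z-z^\dagger\rangle_Z=2\mathbb K+O\big(\delta|p|+M\mathbb K+m^2E\big).$$
We have $\delta|p|\le C\kappa^{-1/2}\mathbb K$ and $M^2e^{-\ell}|p|\le CM\mathbb K$. Inserting (3.13) proves (3.11) for large $\kappa$ and small $M$. The last assertion follows by Cauchy–Schwarz. ∎

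**Proof of Theorem 2.3.** We may assume $\varepsilon>0$. Put $M=C_3\varepsilon$, with $C_3$ to be chosen, and write
$$e_n=z_n-z^\dagger,\qquad \mathbb K_n=\mathbb K(z_n),\qquad G_n=\|\nabla\mathbb K(z_n)\|_Z,\qquad\ell_n=\ell(z_n).$$
We prove by induction that $\|e_n\|_Z\le M/2$. Suppose that this holds up to an index $n<n_*$.

Near $z^\dagger$, the gradient of $\mathbb K$ is Lipschitz and bounded by $C\sqrt{\mathbb K}$. For small $\tau_+$, the points $z_{n,i}$ and $z_{n+1}$ therefore lie within $M$ of $z^\dagger$. At these points, $\mathbb K$ lies in $[\mathbb K_n/2,2\mathbb K_n]$, and the gradient differs from $\nabla\mathbb K(z_n)$ by at most $G_n/4$. Consequently,
$$\mathbb K_n-\mathbb K_{n+1}\ge\tfrac12\tau_nG_n^2 .$$
Together with $\mathbb K_n\le2MG_n$, this gives
$$\tau_nG_n\le4M\,\frac{\mathbb K_n-\mathbb K_{n+1}}{\mathbb K_n}\le4M(\ell_{n+1}-\ell_n).$$

Expand $\|e_{n+1}\|_Z^2$ and apply (3.11) at each $z_{n,i}$. Replacing $e_n$ by $z_{n,i}-z^\dagger$ costs $O(\tau_nG_n^2)$, so
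$$\|e_{n+1}\|_Z^2\le\|e_n\|_Z^2-\tau_n\mathbb K_n+CM^3\,\frac{\ell_{n+1}-\ell_n}{\ell_n^{\nu}}+C(\mathbb K_n-\mathbb K_{n+1}).$$
Since $0\le\ell_{j+1}-\ell_j\le\log2$, $\ell_0\ge2$ and $\nu>1$, the sum of the fractions is bounded by a constant. Also $\mathbb K_0\le C\varepsilon^2$. Summing, we find
$$\|e_{n+1}\|_Z^2+\sum_{j\le n}\tau_j\mathbb K_j\le C\varepsilon^2+CM^3\le M^2/4,$$
provided that $C_3$ is large and then $\varepsilon_0$ is small. This closes the induction.

By monotonicity, $\mathbb K_n\le M^2/(\tau_-(n+1))$ for $n<n_*$. This bounds $n_*$ when $\delta>0$, and Lemma 3.10 turns it into the stated rate. At the stopping index we have $|\mathbb F(z_{n_*})-\mathbb F(z^\dagger)|\le C\delta$. Lemma 3.10 then gives the remaining assertions, with $L\to\infty$ when $\delta=0$. ∎
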